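\documentclass[12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}

\title{On the Step-Size Region of Primal-Dual Proximal Incremental Aggregated Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the step sizes for which the primal-dual proximal incremental aggregated gradient method (PD-PIAG) converges under arbitrary delays bounded by $T$. Zhou, Peng and Wang proved convergence when $\sqrt{\sigma\tau}\|K\|+\sigma L(T+1)^2<1$. We prove that the same method, under the same assumptions, also converges when $(T+1)(\sqrt{\sigma\tau}\|K\|+\sigma L)$ is below an absolute constant, with essentially the same bound on the primal-dual gap. Its iteration complexity is therefore at most linear in $T$, where the known bound is quadratic. Under quadratic growth we obtain linear convergence, again with complexity linear in $T$. Finally, the method can diverge whenever both of the above quantities are at least $20$, and our gap bound has the best order that constant step sizes can guarantee. All results allow an additional nonsmooth primal term.
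\end{abstract}

\section{Introduction}
This paper concerns the saddle point problem
\begin{align}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\cL(x,y):=f(x)+r(x)+\ip{Kx}{y}-h^*(y),\qquad f:=\sum_{i=1}^Nf_i.\label{problem}
\end{align}
Each $f_i$ is convex and $L_i$-smooth, $L:=\sum_iL_i$, the functions $r$ and $h^*$ are convex and may be nonsmooth, and $K$ is a matrix. Problem \eqref{problem} is the primal-dual form of the regularized finite-sum model $\min_x\sum_if_i(x)+r(x)+h(Kx)$.

When $N$ is large, one can replace $\nabla f$ by a sum of stored component gradients, each at most $T$ iterations old. Without the term $h(Kx)$, this gives the proximal incremental aggregated gradient method (PIAG). An early complexity bound for PIAG was quadratic in $T$ \cite{AFJ}. Bounds linear in $T$ are now known for strongly convex problems \cite{VGO}, and for convex problems with or without quadratic growth \cite{FJ}. Their proofs use approximate descent of the objective, a property that primal-dual iterations lack.

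With exact gradients, \eqref{problem} is solved by the Chambolle--Pock method \cite{CP} as extended by Condat \cite{Condat} and V\~u \cite{Vu}. Dai and Yan \cite{DY} recently proved an $O(1/M)$ gap bound after $M$ iterations whenever the primal and dual steps $\sigma,\tau$ satisfy $\sigma\tau\|K\|^2+\sigma L/2<1$. Zhou, Peng and Wang \cite{ZPW} introduced the version with aggregated gradients, PD-PIAG, for $r=0$. Write
\[
\kappa:=\sqrt{\sigma\tau}\,\|K\|,\qquad\lambda:=\sigma L.
\]
Their main result \cite[Theorem 3.1]{ZPW} gives bounded iterates, an $O(1/M)$ gap bound, and convergence to a saddle point, provided that
\begin{align}
\kappa+\lambda(T+1)^2<1.\label{old}
\end{align}
The conditions of Latafat and Patrinos \cite{LP} for a Condat--V\~u method with communication delays are also quadratic in the delay, and they assume strong convexity. Models in which the whole saddle operator is delayed are studied, with other algorithms, in \cite{AMH,Minimax}. We know of no earlier result that improves the order of $T$ in \eqref{old} or shows it to be necessary.

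\textbf{Contributions.} We show that the convergence of PD-PIAG is governed by
\begin{align}
\Theta:=\min\bigl\{\kappa+\lambda(T+1)^2,\ (T+1)(\kappa+\lambda)\bigr\}.\label{Theta}
\end{align}
First, the three conclusions of \cite[Theorem 3.1]{ZPW} hold, with slightly larger bounds, whenever $\Theta\le c$ for an absolute constant $c>0$ (Theorem \ref{main}). No assumption is added and the algorithm is unchanged. The second term of \eqref{Theta} admits primal steps of order $1/(LT)$ in place of $1/(LT^2)$. Second, these steps give linear convergence under quadratic growth, with complexity linear in $T$ (Theorem \ref{linear}). Third, the method can diverge whenever $\Theta\ge20$ (Theorem \ref{diverge}). In particular, the condition $\kappa+\lambda(T+1)\le c$, which the theory of PIAG suggests, is insufficient for every $c>0$. Together these results give the order of the best gap bound for the method (Corollary \ref{complexity}).

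The main step is a new estimate of the delay error (Lemma \ref{key}). It combines two classical tools: the correlation inequality for monotone maps that underlies multiplier methods in control \cite{WB,ZF}, and the convolution proof of Bernstein's inequality for band-limited signals.

\section{Notations, Preliminaries and Algorithms}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\partial G$ for the convex subdifferential, $\prox_G(u):=\arg\min_x\{G(x)+\frac12\|x-u\|^2\}$, and $s_+:=\max\{s,0\}$. For a sequence $a=(a_t)_{t\in\mathbb Z}$ and a scalar sequence $\psi$, let
\[
\Delta a_t:=a_t-a_{t-1},\qquad \|a\|_p:=\Bigl(\sum_t\|a_t\|^p\Bigr)^{1/p},\qquad(\psi*a)_t:=\sum_j\psi_ja_{t-j}.
\]
The Fourier transform of $a$ is $\sum_ta_te^{-\mathrm it\omega}$ for $|\omega|\le\pi$. The letter $C$ denotes positive absolute constants, which may change from line to line. They do not depend on the problem, the dimensions, the step sizes or the delays.

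\subsection{Saddle points and Min-Max problem}
A point $\hat z=(\hat x,\hat y)$ is a saddle point of $\cL$ exactly when
\begin{align}
-\nabla f(\hat x)-K^\top\hat y\in\partial r(\hat x),\qquad K\hat x\in\partial h^*(\hat y).\label{kkt}
\end{align}
In that case $\cL(x,\hat y)-\cL(\hat x,y)\ge0$ for all $(x,y)$. We measure the quality of $(x,y)\in\dom r\times\dom h^*$ by the partial gap of \cite{CP},
\[
\cG_{B_1\times B_2}(x,y):=\sup_{(x',y')\in B_1\times B_2}\{\cL(x,y')-\cL(x',y)\}.
\]

\subsection{Assumptions}
For $r=0$, the first three assumptions are those of \cite[Theorem 3.1]{ZPW}.
\begin{enumerate}
\item[A1] Each $f_i:\R^{d_1}\to\R$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$.
\item[A2] The functions $r$ and $h^*$ are proper, closed and convex, and $\cL$ has a saddle point $\hat z$.
\item[A3] The delays $\tau_k^i$ are arbitrary elements of $\{0,\dots,T\}$.
\end{enumerate}
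The next assumption is used only for linear convergence.
\begin{enumerate}
\item[B] There are $\delta,\gamma>0$ such that $\cL(x,\hat y)-\cL(\hat x,y)\ge\frac\delta2\|x-\hat x\|^2+\frac\gamma2\|y-\hat y\|^2$ for all $(x,y)$.
\end{enumerate}
It holds if $f$ is $\delta$-strongly convex and $h^*$ is $\gamma$-strongly convex, as in \cite[Theorem 3.3]{ZPW}.

\subsection{Algorithms}
Write $z_k=(x_k,y_k)$, and set $z_k=z_0$ for $k<0$. For $k\ge0$ the iteration is
\[
\text{(PD-PIAG)}\quad\left\{\begin{aligned}
x_{k+1}&=\prox_{\sigma r}\Bigl(x_k-\sigma\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i})-\sigma K^\top(2y_k-y_{k-1})\Bigr),\\
y_{k+1}&=\prox_{\tau h^*}(y_k+\tau Kx_{k+1}).
\end{aligned}\right.
\]
For $r=0$ this is the method of \cite[Theorem 3.1]{ZPW}. For $z=(x,y)$ and $M\ge1$, put
\[
V_k(z):=\frac{\|x_k-x\|^2}{2\sigma}+\frac{\|y_k-y\|^2}{2\tau},\qquad(\bar x_M,\bar y_M):=\frac1M\sum_{k=1}^Mz_k.
\]

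\textbf{Normalization.} Substitute $x=\hat x+\sqrt\sigma x'$ and $y=\hat y+\sqrt\tau y'$, and replace $K$ by $\sqrt{\sigma\tau}K$. Subtract from each $f_i$ its tangent at $\hat x$, and from $r$ and $h^*$ the affine minorants given by \eqref{kkt}. This changes $\cL$ by a constant, preserves $V_k$, and turns the iteration into PD-PIAG with unit steps. Theorems are stated in the original variables. In the lemmas and convergence proofs we assume
\[
\sigma=\tau=1,\quad\hat z=0,\quad L=\lambda,\quad\|K\|=\kappa,\quad f_i,r,h^*\ge0,\quad f_i(0)=r(0)=h^*(0)=0.
\]
The standard inequalities for smooth convex functions then give
\begin{align}
\|\nabla f_i(x)\|^2\le L_i\ip{\nabla f_i(x)}{x},\qquad\|\nabla f_i(x)\|^2\le2L_if_i(x).\label{coco}
\end{align}
For $t\ge1$ define
\[
d_i(t):=t-1-\tau_{t-1}^i,\qquad\xi_t^i:=x_{d_i(t)},\qquad g_t^i:=\nabla f_i(\xi_t^i),\qquad g_t:=\sum_ig_t^i.
\]
The iteration says that, for some $q_t\in\partial r(x_t)$ and $p_t\in\partial h^*(y_t)$,
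\begin{align}
\Delta x_t+g_t+q_t+K^\top(2y_{t-1}-y_{t-2})&=0,\label{P}\\
\Delta y_t+p_t-Kx_t&=0.\label{D}
\end{align}

\section{Convergence Analysis}
\subsection{Sublinear convergence}
We begin with the usual energy inequality \cite{CP,ZPW}, leaving the gradient term unestimated.

\begin{lemm}\label{energy}
Assume A1--A3 and $\kappa<1$. For $z=(x,y)$ define
\begin{align*}
W_t(z)&:=V_t(z)-\ip{\Delta y_t}{K(x_t-x)}+\tfrac12\|\Delta y_t\|^2,\\
\Gamma_t(z)&:=\ip{g_t+q_t}{x_t-x}+\ip{p_t}{y_t-y}+\ip{Kx_t}{y}-\ip{Kx}{y_t},\\
D_t&:=\tfrac{1-\kappa^2}2\|\Delta x_t\|^2+\tfrac12\|\Delta y_{t-1}+K\Delta x_t\|^2.
\end{align*}
Then $W_0(z)=V_0(z)$, $W_t(z)\ge(1-\kappa^2)V_t(z)$, and
\begin{align}
W_t(z)+\Gamma_t(z)+D_t\le W_{t-1}(z)\qquad(t\ge1).\label{en}
\end{align}
\end{lemm}
\textbf{Proof.}
The first two claims follow from $\Delta y_0=0$ and Young's inequality. Pair \eqref{P} with $x_t-x$ and \eqref{D} with $y_t-y$, and add. Since $2y_{t-1}-y_{t-2}=y_t-\Delta y_t+\Delta y_{t-1}$, the result is
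\[
W_t(z)-W_{t-1}(z)+\Gamma_t(z)+\tfrac12\|\Delta x_t\|^2+\tfrac12\|\Delta y_{t-1}\|^2+\ip{\Delta y_{t-1}}{K\Delta x_t}=0.
\]
Completing the square gives \eqref{en}.\qed

\medskip
At the saddle point we have
\begin{align}
\Gamma_t(0)\ge-\epsilon_t,\qquad\epsilon_t:=\sum_i|\ip{g_t^i}{x_t-\xi_t^i}|.\label{eps}
\end{align}
Bounding the delay error by the squared increments in $D_t$ costs a factor $(T+1)^2$. We instead split the trajectory by frequency. The low frequencies change little during one delay, and the high frequencies carry little energy when $\kappa$ is small compared with $1/(T+1)$.

\begin{lemm}\label{key}
Assume A1--A3, and let $\theta:=((T+1)(\kappa+\lambda))^{1/3}$. There is an absolute constant $\theta_0>0$ such that the following holds if $\theta\le\theta_0$. For integers $0\le m<n$, put
\[
I:=\{m+1,\dots,n\},\qquad Z:=\max_{m-T-1\le t\le n}\|z_t\|,\qquad\bar x_I:=\frac1{|I|}\sum_{t\in I}x_t.
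\]
Then
\begin{align}
\sum_{t\in I}\epsilon_t&\le C\theta Z^2,\label{key1}\\
|I|\,f(\bar x_I)&\le\sum_{t\in I}\sum_if_i(\xi_t^i)+C\theta Z^2.\label{key2}
\end{align}
\end{lemm}
\textbf{Proof.}
We take $\theta_0\le1/4$ and decrease it finitely many times below. Set $\nu:=\theta/(T+1)$, so that $\kappa+\lambda=\theta^2\nu$.

\emph{Step 1: truncation.}
For $t\in\mathbb Z\setminus I$, set $x_t,y_t,q_t,p_t$ to zero and put $d_i(t):=t$. Recompute $\xi_t^i=x_{d_i(t)}$ and $g_t^i=\nabla f_i(\xi_t^i)$ from the truncated sequence. All these sequences now have finite support. Moreover, $q_t\in\partial r(x_t)$, $p_t\in\partial h^*(y_t)$ and $0\le t-d_i(t)\le T+1$ for every $t\in\mathbb Z$.

Within $I$, the point $\xi_t^i$ can change only if $t\le m+T+1$, and it then becomes zero. This changes the left side of \eqref{key1} by at most $2(T+1)\lambda Z^2\le2\theta Z^2$, and it does not increase the right side of \eqref{key2}. It therefore suffices to treat the truncated sequences. Sums without a stated range run over $\mathbb Z$.

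We use the preconditioned form of the iteration \cite{HY}. Let
\[
\zeta_t:=\begin{pmatrix}x_t\\y_{t-1}\end{pmatrix},\quad
w_t:=\begin{pmatrix}g_t+q_t\\p_{t-1}\end{pmatrix},\quad
P:=\begin{pmatrix}\mathrm{Id}&K^\top\\K&\mathrm{Id}\end{pmatrix},\quad
J:=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix}.
\]
Here $P\succeq\frac12\mathrm{Id}$, $J$ is skew-symmetric, $\|J\|=\kappa$, and $\|\zeta_t\|\le\sqrt2Z$. Define
\begin{align}
e_t:=P\Delta\zeta_t+J\zeta_t+w_t.\label{sys}
\end{align}
The two components of $e_t$ are the left sides of \eqref{P} at time $t$ and of \eqref{D} at time $t-1$. They are nonzero only because of the truncation. The truncation alters at most $T+1$ of the vectors $g_t$, $t\in I$, each by at most $\lambda Z$. It also creates terms of norm at most $CZ$ in \eqref{P} at times $m+1,m+2,n+1,n+2$, and in \eqref{D} at times $m+1,n+1$. Hence $\|e\|_1\le CZ$.

\emph{Step 2: correlations are absolutely summable, uniformly in the lag.}
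Define the finite quantities
\begin{align*}
E&:=\sup_{j\in\mathbb Z}\sum_t\sum_i|\ip{g_t^i}{x_{t+j}-\xi_{t+j}^i}|,\qquad Q:=Z^2+E,\\
A&:=\sum_t\Bigl(\sum_i\ip{g_t^i}{\xi_t^i}+\ip{q_t}{x_t}+\ip{p_t}{y_t}\Bigr),\\
R(j)&:=\sum_t\ip{w_t}{\zeta_{t+j}}=\sum_t\Bigl(\sum_i\ip{g_t^i}{x_{t+j}}+\ip{q_t}{x_{t+j}}+\ip{p_t}{y_{t+j}}\Bigr),\\
S(j)&:=\sum_t\Bigl(\sum_i|\ip{g_t^i}{x_{t+j}}|+|\ip{q_t}{x_{t+j}}|+|\ip{p_t}{y_{t+j}}|\Bigr).
\end{align*}
By convexity, the terms of $A$ are at least $f_i(\xi_t^i)$, $r(x_t)$ and $h^*(y_t)$ respectively, so they are nonnegative.

Pair \eqref{sys} with $\zeta_{t+j}+\zeta_{t-j}$ and sum over $t$. The terms containing $J$ cancel by skew-symmetry. Summation by parts turns the terms containing $P$ into $U(j):=\sum_t\ip{P\Delta\zeta_t}{\Delta\zeta_{t+j}}$. Thus
\[
|R(j)+R(-j)+U(j)|\le CZ^2.
\]
We have $R(0)\ge A-E$, and $|U(j)|\le U(0)$ by Cauchy--Schwarz. Taking first $j=0$ and then a general $j$ gives
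\begin{align}
2A+U(0)\le CQ,\qquad-R(j)-R(-j)\le CQ.\label{AR}
\end{align}

Let $(G,u_t,s_t)$ be one of $(f_i,\xi_t^i,g_t^i)$, $(r,x_t,q_t)$ and $(h^*,y_t,p_t)$. Since $s_t\in\partial G(u_t)$,
\[
\ip{s_t}{u_{t+j}}\le\bigl[\ip{s_t}{u_t}-G(u_t)\bigr]+G(u_{t+j}).
\]
Both terms on the right are nonnegative. Summing over $t$ therefore gives $\sum_t\ip{s_t}{u_{t+j}}_+\le\sum_t\ip{s_t}{u_t}$. So the positive parts of the inner products in $S(j)$ sum to at most $A+E$. The identity $|a|=2a_+-a$ yields $S(j)\le2(A+E)-R(j)$. Adding the same inequality for $-j$ and using \eqref{AR}, we obtain
\begin{align}
\sup_jS(j)\le CQ.\label{S}
\end{align}
Combining this with $\|e\|_1\le CZ$ and expanding the convolutions, we get
\begin{align}
\sum_t\bigl|\ip{(\psi*(e-w))_t}{(\psi'*\zeta)_t}\bigr|\le C\|\psi\|_1\|\psi'\|_1Q\label{conv}
\end{align}
for all summable scalar sequences $\psi,\psi'$.

\emph{Step 3: the high frequencies.}
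Fix once and for all a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\phi$ be the real sequence with Fourier transform $\chi(\omega/\nu)$. Then $\phi_j=\nu\check\chi(\nu j)$, where the inverse Fourier transform $\check\chi$ is a Schwartz function. Hence $|\phi_j|\le C\nu(1+\nu|j|)^{-3}$ and $|\Delta\phi_j|\le C\nu^2(1+\nu|j|)^{-3}$, so that
\begin{align}
\|\phi\|_1\le C,\qquad\|\Delta\phi\|_1\le C\nu,\qquad\sum_j|j|\,|\Delta\phi_j|\le C.\label{phi}
\end{align}
Put $\Pi_j:=\mathbf 1_{j=0}-\phi_j$ and $v:=\Pi*\zeta$. The Fourier transform of $v$ vanishes on $[-\nu,\nu]$, and
\begin{align}
P\Delta v+Jv=\Pi*(e-w).\label{high}
\end{align}

Let $\beta_j:=\mathbf 1_{j=0}-\nu(1+\nu)^{-j-1}\mathbf 1_{j\ge0}$ and $b:=\beta*v$. Then $\|\beta\|_1\le2$, and $\beta$ has Fourier transform $(1-e^{-\mathrm i\omega})/(1-e^{-\mathrm i\omega}+\nu)$. It follows that $\Delta v=\Delta b+\nu b$. Since $|1-e^{-\mathrm i\omega}|\ge\nu/2$ for $\nu\le|\omega|\le\pi$, Parseval's identity gives $\|v\|_2\le3\|b\|_2$. Pair \eqref{high} with $b_t$ and sum over $t$. Using $\sum_t\ip{P\Delta b_t}{b_t}\ge0$ and \eqref{conv}, we find
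\[
\tfrac\nu2\|b\|_2^2\le3\kappa\|b\|_2^2+CQ.
\]
As $\kappa\le\nu/16$, this proves $\|v\|_2^2\le CQ/\nu$.

A stored gradient can be reused many times, so we also need to bound
\[
v_t^*:=\max_{0\le s\le T+1}\|v_{t-s}\|.
\]
Let $H_t:=\ip{Pv_t}{v_t}$. By \eqref{high} and $\ip{Jv_t}{v_t}=0$,
\[
\Delta H_t\le2\ip{P\Delta v_t}{v_t}=2\ip{(\Pi*(e-w))_t}{v_t}.
\]
The sequence $H$ is summable, so $\sum_t|\Delta H_t|=2\sum_t(\Delta H_t)_+\le CQ$ by \eqref{conv}. Also $(v_t^*)^2\le2H_t+2\sum_{s=0}^T|\Delta H_{t-s}|$. Summing over $t$ gives $\|v^*\|_2^2\le CQ/\nu+C(T+1)Q\le CQ/\nu$. Since $\lambda\le\theta^2\nu$,
\begin{align}
\lambda\|v^*\|_2^2\le C\theta^2Q.\label{vstar}
\end{align}

\emph{Step 4: the low frequencies, and proof of \eqref{key1}.}
Let $\rho_j:=\sum_{s=0}^T|\Delta\phi_{j-s}|$. By \eqref{phi},
\begin{align}
\|\rho\|_1\le C\theta,\qquad\sum_j|j|\rho_j\le C(T+1).\label{rho}
\end{align}
The sequence $x$ is the sum of $\phi*x$ and the primal component of $v$. The difference $(\phi*x)_t-(\phi*x)_{d_i(t)}$ is the sum of $(\Delta\phi*x)_{t-s}$ over $0\le s<t-d_i(t)$. Because $\sum_j\Delta\phi_j=0$, every affine function $\alpha:\R^{d_1}\to\R$ satisfies
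\begin{align}
|\alpha(x_t)-\alpha(\xi_t^i)|\le\sum_j\rho_j|\alpha(x_{t-j})|+2\|\nabla\alpha\|\,v_t^*.\label{bern}
\end{align}
To bound $E$, fix a lag $j$, apply \eqref{bern} at time $t+j$ to $\alpha=\ip{g_t^i}{\cdot}$, and sum over $t$ and $i$. Cauchy--Schwarz and \eqref{coco} give $\sum_t(\sum_i\|g_t^i\|)^2\le\lambda A$. By \eqref{AR}, \eqref{S}, \eqref{vstar} and \eqref{rho},
\[
E\le\|\rho\|_1\sup_jS(j)+2\sqrt{\lambda A}\,\|v^*\|_2\le C\theta(Z^2+E).
\]
For small $\theta_0$ this implies $E\le C\theta Z^2$, which proves \eqref{key1}. It also gives $Q\le CZ^2$, and so
\begin{align}
A\le CZ^2,\qquad\lambda\|v^*\|_2^2\le C\theta^2Z^2.\label{closed}
\end{align}

\emph{Step 5: proof of \eqref{key2}.}
Let $\alpha_i$ be the affine tangent of $f_i$ at $\bar x_I$, and put
\[
\Phi:=\sum_i\sum_{t\in I}f_i(\xi_t^i),\quad X:=\sum_i\sum_{t\in I}|\alpha_i(x_t)|,\quad Y:=\sum_i\sum_{t\in I}|\alpha_i(x_t)-\alpha_i(\xi_t^i)|.
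\]
Since $\alpha_i\le f_i$ and $f_i\ge0$, we have $\sum_i\sum_{t\in I}\alpha_i(x_t)_+\le\Phi+Y$. Also $\sum_i\sum_{t\in I}\alpha_i(x_t)=|I|f(\bar x_I)\ge0$. Hence
\begin{align}
|I|f(\bar x_I)\le\Phi+Y,\qquad X\le2(\Phi+Y).\label{XY}
\end{align}
Now sum \eqref{bern}, with $\alpha=\alpha_i$, over $i$ and $t\in I$. For each $j$, at most $|j|$ indices $t\in I$ have $t-j\notin I$. For those indices, $|\alpha_i(x_{t-j})|=|\alpha_i(0)|\le L_iZ^2$. By \eqref{coco}, $\sum_i\|\nabla\alpha_i\|\le\sqrt{2\lambda f(\bar x_I)}$. Therefore
\[
Y\le C\theta X+C(T+1)\lambda Z^2+2\sqrt{2\lambda|I|f(\bar x_I)}\,\|v^*\|_2\le C\theta(Z^2+\Phi+Y),
\]
where we used \eqref{rho}, \eqref{closed} and \eqref{XY}. Since $\Phi\le A\le CZ^2$, a small $\theta_0$ gives $Y\le C\theta Z^2$. Then \eqref{XY} proves \eqref{key2}.\qed

\begin{theo}\label{main}
There are absolute constants $c\in(0,1)$ and $C_0>0$, with $C_0c^{1/3}\le1$, for which the following holds. Assume A1--A3 and one of the two conditions below, and define $\eta$ accordingly:
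\begin{align*}
&\text{\rm(a)}\quad\kappa^2+\tfrac12\lambda(T+1)^2<1,&&\eta:=\frac{(\kappa^2+\lambda(T+1)^2-1)_+}{1-\kappa^2-\frac12\lambda(T+1)^2};\\
&\text{\rm(b)}\quad(T+1)(\kappa+\lambda)\le c,&&\eta:=C_0\bigl((T+1)(\kappa+\lambda)\bigr)^{1/3}.
\end{align*}
Then:
\begin{enumerate}
\item[\rm(i)] For every $k\ge0$, $\displaystyle V_k(\hat z)\le\frac{1+\eta}{1-\kappa^2}V_0(\hat z)$.
\item[\rm(ii)] For all nonempty bounded sets $B_1,B_2$ and every $M\ge1$,
\[
\cG_{B_1\times B_2}(\bar x_M,\bar y_M)\le\frac1M\Bigl(\sup_{z\in B_1\times B_2}V_0(z)+\eta V_0(\hat z)\Bigr).
\]
\item[\rm(iii)] The sequence $(x_k,y_k)$ converges to a saddle point.
\end{enumerate}
In particular, these conclusions hold with $\eta\le1$ whenever $\Theta\le c$.
\end{theo}

Condition \eqref{old} implies (a) with $\eta=0$, so the theorem contains \cite[Theorem 3.1]{ZPW}. Case (a) only combines the argument of \cite{ZPW} with the treatment of positive residuals in \cite{DY}. The new case is (b).

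\medskip\noindent\textbf{Proof.}
Both conditions imply $\kappa<1$. Put $\Lambda:=\lambda(T+1)^2$ and $a_t:=\sum_iL_i\|x_t-\xi_t^i\|^2$. Convexity and smoothness give
\[
\ip{g_t^i}{x_t-x}\ge f_i(x_t)-f_i(x)-\tfrac{L_i}2\|x_t-\xi_t^i\|^2.
\]
Also $a_t\le\lambda(T+1)\sum_{s=0}^T\|\Delta x_{t-s}\|^2$. Thus, for $z=(x,y)\in\dom r\times\dom h^*$,
\begin{align}
\Gamma_t(z)\ge\cL(x_t,y)-\cL(x,y_t)-\tfrac12a_t,\qquad\sum_{t=1}^Ma_t\le\Lambda\sum_{t=1}^M\|\Delta x_t\|^2.\label{crude}
\end{align}
Points $z$ outside this domain contribute $-\infty$ to the supremum defining the gap, and can be ignored.

\emph{Statements (i) and (ii) under (a).}
By \eqref{coco} and Young's inequality, $\Gamma_t(0)\ge-a_t/4$. Summing \eqref{en} gives
\[
W_M(0)+\frac{1-\kappa^2-\Lambda/2}2\sum_{t=1}^M\|\Delta x_t\|^2+\frac12\sum_{t=1}^M\|\Delta y_{t-1}+K\Delta x_t\|^2\le V_0(0).
\]
This proves (i) and $\sum_{t\ge1}D_t<\infty$. By \eqref{en}, \eqref{crude} and Jensen's inequality,
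\[
M\bigl[\cL(\bar x_M,y)-\cL(x,\bar y_M)\bigr]\le V_0(z)+\frac{(\kappa^2+\Lambda-1)_+}2\sum_{t=1}^M\|\Delta x_t\|^2\le V_0(z)+\eta V_0(0).
\]
This proves (ii).

\emph{Statements (i) and (ii) under (b).}
Take $c\le\theta_0^3$ and apply Lemma \ref{key} with $m=0$ and $n=M$, so that $Z^2=2\max_{0\le k\le M}V_k(0)$. By \eqref{en}, \eqref{eps} and \eqref{key1},
\begin{align}
(1-\kappa^2)V_k(0)+\sum_{t=1}^kD_t\le V_0(0)+C\theta Z^2\qquad(0\le k\le M).\label{boot}
\end{align}
If $c$ is small enough, maximizing over $k$ yields
\begin{align}
Z^2\le4V_0(0).\label{Z}
\end{align}
Substituting \eqref{Z} into \eqref{boot} proves (i) and $\sum_{t\ge1}D_t<\infty$, since $M$ is arbitrary.

Next, convexity gives $\ip{g_t}{x_t-x}\ge\sum_if_i(\xi_t^i)-f(x)-\epsilon_t$. Summing and using \eqref{key1} and \eqref{key2}, we get
\[
\sum_{t=1}^M\ip{g_t}{x_t-x}\ge M\bigl[f(\bar x_M)-f(x)\bigr]-C\theta Z^2.
\]
The subgradient and Jensen inequalities for $r$ and $h^*$, followed by \eqref{en}, now give
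\[
M\bigl[\cL(\bar x_M,y)-\cL(x,\bar y_M)\bigr]-C\theta Z^2\le\sum_{t=1}^M\Gamma_t(z)\le V_0(z).
\]
With \eqref{Z}, this proves (ii) for a suitable $C_0$. We decrease $c$ so that $C_0c^{1/3}\le1$.

\emph{Statement (iii).}
In both cases the iterates are bounded and $\sum_{t\ge1}D_t<\infty$. Hence $\Delta z_t\to0$, and $\sum_{t\ge1}a_t<\infty$ by \eqref{crude}. Choose a subsequence along which $z_t\to z^*=(x^*,y^*)$. Along it $\xi_t^i\to x^*$, so \eqref{P} and \eqref{D} give $q_t\to-\nabla f(x^*)-K^\top y^*$ and $p_t\to Kx^*$. The graphs of $\partial r$ and $\partial h^*$ are closed, so $z^*$ is a saddle point.

By \eqref{en} and \eqref{crude}, $0\le W_t(z^*)\le W_{t-1}(z^*)+a_t/2$. Thus $W_t(z^*)$ converges, and the subsequence shows that its limit is zero. Since $W_t(z^*)\ge(1-\kappa^2)V_t(z^*)$, we conclude that $z_t\to z^*$.\qed

\subsection{Linear convergence}
Assumption B concerns the sum of the components at one point, whereas the algorithm evaluates them at different points. The next lemma passes from one to the other. In normalized variables, B implies
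\begin{align}
f(x)+r(x)+h^*(y)\ge\tfrac\mu2\bigl(\|x\|^2+\|y\|^2\bigr),\label{growth}
\end{align}
where $\mu:=\min\{\sigma\delta,\tau\gamma\}$ is computed from the original data.

\begin{lemm}\label{sum}
In the setting of Lemma \ref{key}, assume also B. If the absolute constant $\theta_0$ is small enough, then $\mu\sum_{t\in I}\|z_t\|^2\le CZ^2$.
\end{lemm}
\textbf{Proof.}
We keep the truncated sequences and the notation from the proof of Lemma \ref{key}. By \eqref{rho} we may assume $\|\rho\|_1\le1/16$. Using convolution powers, define
\[
\psi:=(1-4\|\rho\|_1)\sum_{s\ge0}(4\rho)^{*s},\qquad\tilde x:=\psi*x.
\]
The sequence $\psi$ is nonnegative and has sum one. It satisfies $\psi*\rho\le\psi/4$ and $\psi_0\ge3/4$. The last property gives $\|\tilde x\|_2\ge\|x\|_2/2$.

Fix $t$ and $i$. Let $\alpha$ be the tangent of $f_i$ at $\tilde x_t$, and put
\[
X:=\sum_s\psi_{t-s}|\alpha(x_s)|,\qquad F_t^i:=\sum_s\psi_{t-s}f_i(\xi_s^i).
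\]
Since $\sum_s\psi_{t-s}\alpha(x_s)=f_i(\tilde x_t)\ge0$, inequality \eqref{bern} gives
\[
X\le2\sum_s\psi_{t-s}\alpha(x_s)_+\le2F_t^i+\tfrac12X+4\|\nabla\alpha\|(\psi*v^*)_t.
\]
By \eqref{coco}, it follows that $f_i(\tilde x_t)\le X\le4F_t^i+8\sqrt{2L_if_i(\tilde x_t)}\,(\psi*v^*)_t$. Young's inequality then yields
\[
f_i(\tilde x_t)\le8F_t^i+128L_i(\psi*v^*)_t^2.
\]
Summing over $t$ and $i$ and using \eqref{closed}, we get $\sum_tf(\tilde x_t)\le8A+128\lambda\|v^*\|_2^2\le CZ^2$. Jensen's inequality gives $\sum_t[r(\tilde x_t)+h^*(y_t)]\le A\le CZ^2$. Applying \eqref{growth} to $(\tilde x_t,y_t)$ and summing over $t$ finishes the proof.\qed

\begin{theo}\label{linear}
There is an absolute constant $c'>0$ such that, under A1--A3, B and $(T+1)(\kappa+\lambda)\le c'$,
\[
V_k(\hat z)\le4\cdot2^{-k/n_0}V_0(\hat z)\quad(k\ge0),\qquad\text{with}\quad n_0\le C\Bigl(T+1+\frac1{\min\{\sigma\delta,\tau\gamma\}}\Bigr).
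\]
\end{theo}
\textbf{Proof.}
Take $c'\le c$ small enough for both lemmas, and put $Z_k:=\sup_{t\ge k}\|z_t\|$. By \eqref{Z}, $Z_0^2\le4V_0(0)$. Apply Lemmas \ref{key} and \ref{sum} with $m=k+T+1$, and let $n\to\infty$:
\[
\sum_{t>m}\epsilon_t\le C\theta Z_k^2,\qquad\mu\sum_{t>m}\|z_t\|^2\le CZ_k^2.
\]
For any integer $l\ge1$, some $s\in\{m+2,\dots,m+l+1\}$ therefore satisfies $\|z_s\|^2+\|z_{s-1}\|^2\le CZ_k^2/(\mu l)$. For this $s$ we have $W_s(0)\le CZ_k^2/(\mu l)$. By \eqref{en} and \eqref{eps}, $W_t(0)\le W_s(0)+C\theta Z_k^2$ for all $t\ge s$. Hence, for an absolute constant $C_1$,
\[
Z_{k+T+l+2}^2\le C_1\Bigl(\frac1{\mu l}+\theta\Bigr)Z_k^2.
\]
Choose $c'$ so that $C_1\theta\le1/4$, and set $l:=\lceil4C_1/\mu\rceil$ and $n_0:=T+l+2$. Then $Z_{k+n_0}^2\le Z_k^2/2$ for every $k\ge0$, which proves the claim.\qed

\medskip
Choose the steps so that $\sigma\delta=\tau\gamma$ and $(T+1)(\kappa+\lambda)=c'$. For $0<\varepsilon\le1/2$, Theorem \ref{linear} then gives $V_k(\hat z)\le\varepsilon V_0(\hat z)$ after
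\[
O\Bigl((T+1)\Bigl(1+\frac L\delta+\frac{\|K\|}{\sqrt{\delta\gamma}}\Bigr)\log\frac1\varepsilon\Bigr)
\]
iterations. The proof of \cite[Theorem 3.3]{ZPW} requires $\sigma(L+\delta)(T+1)^2\le1$; one factor $T+1$ is missing from the summary printed after that proof. The resulting iteration bound is at least of order $(T+1)^2(L/\delta)\log(1/\varepsilon)$.

\subsection{Sharpness of the step-size region}
We now show that the two regions in Theorem \ref{main} are all that is available, up to constants. Conditions (d1) and (d2) below are familiar obstructions, due to the coupling alone (see \cite{BUG}) and the delay alone. Condition (d3) comes from their interaction. The coupling creates an oscillation of period $2T$, and a gradient delayed by half a period amplifies it.

\begin{theo}\label{diverge}
Fix $\sigma,\tau,L>0$, a value of $\|K\|$, and an integer $T\ge0$. Suppose that one of the following holds:
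\[
\text{\rm(d1)}\ \ \kappa^2>\tfrac43;\qquad\text{\rm(d2)}\ \ \lambda(T+1)>2;\qquad\text{\rm(d3)}\ \ T\ge1\ \text{ and }\ \min\{\kappa^2,\lambda\}>4\sin^2\frac\pi{2T}.
\]
Then there is an instance with these parameters, satisfying A1--A3, for which both $(x_k)$ and $(\bar x_M)$ are unbounded. It has $N=1$, $d_1=d_2=2$, $r=0$, $h^*=0$ and quadratic $f$. At least one of the three conditions holds whenever $\Theta\ge20$.
\end{theo}
\textbf{Proof.}
By scaling we may take $\sigma=\tau=1$. Consider the scalar problem $\cL(x,y)=\frac a2x^2+bxy$ with $0\le a\le\lambda$ and $0\le b\le\kappa$, for which the origin is a saddle point. Appending an independent copy with $(a,b)=(\lambda,\kappa)$, started at the origin, gives the prescribed values of $L$ and $\|K\|$. It suffices to arrange $\limsup_k|x_k|^{1/k}>1$, because $x_k=k\bar x_k-(k-1)\bar x_{k-1}$.

Under (d2), take $a=\lambda$, $b=0$, $x_0=1$ and $\tau_k^1=k\bmod(T+1)$. Then $x_{j(T+1)}=(1-\lambda(T+1))^j$, which grows exponentially in modulus.

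In the other two cases take $b>0$, $(x_0,y_0)=(0,1)$ and $\tau_k^1=\min\{k,T\}$. Then $x_k=0$ for $k\le0$, and $x_1=-b$. Eliminating $y$ gives
\[
x_{k+1}-2x_k+x_{k-1}+a(x_{k-T}-x_{k-T-1})+b^2(2x_k-x_{k-1})=0\qquad(k\ge1).
\]
Therefore
\[
\sum_{k\ge1}x_ku^k=\frac{-bu}{\Psi(u)},\qquad\Psi(u):=(1-u)^2+au^{T+1}(1-u)+b^2u(2-u).
\]
If $\Psi$ has a zero with $0<|u|<1$, then this series has radius of convergence less than one, as required.

Under (d1), take $a=0$ and $b=\kappa$. Then $\Psi(-1)=4-3\kappa^2<0<\Psi(0)$, so $\Psi$ has a zero in $(-1,0)$.

Under (d3), let $R>1$ and take
\[
b^2=1+R^2-2R\cos\frac\pi T,\qquad a=R^T(b^2+R^2-1),\qquad u=R^{-1}e^{\mathrm i\pi/T}.
\]
As $R\downarrow1$, both $a$ and $b^2$ tend to $4\sin^2(\pi/(2T))$. Thus $a\le\lambda$ and $b\le\kappa$ for $R$ close to one. Since $u^T=-R^{-T}$, substitution gives
\[
\Psi(u)=1-2Ru\cos\frac\pi T+R^2u^2=0.
\]

Finally, suppose that $\Theta\ge20$ and that (d1) and (d2) fail. Then $\lambda(T+1)^2\ge20-2/\sqrt3>18$ and $\kappa(T+1)\ge18$. The latter inequality and $\kappa\le2/\sqrt3$ force $T\ge15$. Hence $4\sin^2(\pi/(2T))\le\pi^2/T^2<12/(T+1)^2$, and (d3) holds.\qed

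\begin{coro}\label{complexity}
Fix $L$, $\|K\|$, $T$ and radii $D_x,D_y>0$. Let $B_1,B_2$ be the closed balls with these radii about $x_0,y_0$. Consider the instances with these parameters that satisfy A1--A3 and have a saddle point in $B_1\times B_2$. Put
\[
\mathcal C:=\min\bigl\{(T+1)^2LD_x^2+\|K\|D_xD_y,\ \ (T+1)(LD_x^2+\|K\|D_xD_y)\bigr\}.
\]
\begin{enumerate}
\item[\rm(i)] The steps $\sigma=cD_x^2/\mathcal C$ and $\tau=cD_y^2/\mathcal C$ give $\cG_{B_1\times B_2}(\bar x_M,\bar y_M)\le2\mathcal C/(cM)$ on every instance, for all $M\ge1$.
\item[\rm(ii)] Suppose that some steps $\sigma,\tau$ give bounded iterates on every instance. Then, for each $M\ge1/(\sigma L)$, some instance with $r=0$ has $\cG_{B_1\times B_2}(\bar x_M,\bar y_M)\ge\mathcal C/(160M)$.
\end{enumerate}
\end{coro}
\textbf{Proof.}
The steps in (i) give $\Theta=c$ and $\sup_{B_1\times B_2}V_0=\mathcal C/c$, so Theorem \ref{main} applies.

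For (ii), the examples in Theorem \ref{diverge} are linear, so their initial points can be scaled to put the origin in $B_1\times B_2$. Hence $\Theta<20$. With $s:=\min\{\sigma/D_x^2,\tau/D_y^2\}$ we have $\Theta\ge s\mathcal C$. Therefore $D_x^2/\sigma+D_y^2/\tau\ge1/s>\mathcal C/20$.

Now take the usual Huber example in one dimension, without coupling or delays. Let $a:=D_x/(2\sigma M)$, $(x_0,y_0):=(D_x,D_y)$, and
\[
f(0)=0,\qquad f'(x)=\max\{-a,\min\{Lx,a\}\},\qquad h^*(y)=\frac{D_y|y|}{2\tau M}.
\]
As before, an idle pair of coordinates supplies the prescribed $\|K\|$. For $k\le M$ we have $x_k\ge D_x/2$ and $y_k\ge D_y/2$. Since $a/L\le D_x/2$, we also have $f(D_x/2)=aD_x/2-a^2/(2L)\ge aD_x/4$. Testing the gap at the origin gives
\[
\cG_{B_1\times B_2}(\bar x_M,\bar y_M)\ge f(\bar x_M)+h^*(\bar y_M)\ge\frac{D_x^2}{8\sigma M}+\frac{D_y^2}{4\tau M}\ge\frac{\mathcal C}{160M}.
\]
This proves (ii).\qed

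\medskip
Condition \eqref{old} yields only the first term in $\mathcal C$. The second term is smaller by a factor of at least $(T+1)/2$ when $LD_x\ge\|K\|D_y$.

\section{Conclusion}
Up to absolute constants, the step-size region of PD-PIAG is the union of two boxes: $\kappa\lesssim1$ with $\lambda\lesssim(T+1)^{-2}$, and $\kappa,\lambda\lesssim(T+1)^{-1}$. The second box gives complexity linear in the delay, both for convex problems and under quadratic growth. We have not optimized the constant $c$. The value produced by the proof is small, so the second box adds to the first only for large $T$, and the exact boundary of the region remains open. Our lower bounds concern constant steps and the extrapolation $2y_k-y_{k-1}$. It would be interesting to know whether another extrapolation admits $\kappa$ of order one together with $\lambda$ of order $1/T$.

\end{document}
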